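\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{teor}{Theorem}
\newtheorem{utv}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{sled}{Corollary}

\title{The worst case of the Branch-and-Bound method with cardinality
and cover cuts for the subset sum problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kolpakov and Posypkin bounded the size of the Branch-and-Bound tree for the subset sum
problem in terms of the number $n$ of items and the least number $t$ such that no $t$ items
fit together. Their bound has order $M=\binom{n}{\min(t,\lfloor n/2\rfloor)}$. We determine
how far it can be lowered by cuts with small coefficients when branching is on single
variables. For fixed $\varepsilon>0$ and $t\ge\varepsilon n$, a cardinality test combined
with a new branching order takes $O(M(\sqrt n+\max(0,t-n/2))/n^2)$ steps. We construct
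problems that require this order of steps under every branching rule, even if all valid
inequalities with coefficients $0,\pm1$ are added at every node. The worst case over all $t$
falls from $\Theta(2^n/\sqrt n)$ to $\Theta(2^n/n^{3/2})$. If all valid inequalities with
integer coefficients of absolute value at most $K$ are allowed, the worst-case size of the
smallest tree is $2^n/n^{3/2+o(1)}$ if and only if $K=n^{o(1)}$. For every fixed $K$,
branching on the heaviest item, which is optimal without cuts, still takes
$\Theta(2^n/\sqrt n)$ steps in the worst case.
\end{abstract}

\section{Introduction}

A Branch-and-Bound algorithm is specified by a rule for splitting subproblems and by tests
for discarding them. We measure its complexity by the number of subproblems it processes,
which we call steps. Throughout the paper a subproblem is split by fixing one variable.

We deal with the {\em subset sum problem}
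\begin{equation}
\label{eq:ssum}
\mbox{maximize } w\cdot x \quad\mbox{subject to}\quad w\cdot x\le C,\quad x\in\{0,1\}^n,
\end{equation}
with positive integer weights $w_1,\dots,w_n$ and capacity $C$.

The worst case of the basic method is known. Following Jeroslow~\cite{Jeroslow},
Finkelshtein~\cite{Finkel} gave a problem that requires
$2\binom{n+1}{\lfloor n/2\rfloor+1}-1=\Theta(2^n/\sqrt n)$ steps under every branching rule.
Grishuhin~\cite{Grish} proved the same upper bound for the {\em majoritarian} rule, which
branches on the heaviest free item. Kolpakov and Posypkin~\cite{KP15} refined this bound using
the least number $t$ such that every $t$ items together weigh more than $C$. Their bound has
the order of
\[
M(n,t)=\binom{n}{\min(t,\lfloor n/2\rfloor)}.
\]
They later proved that the majoritarian rule is optimal for the basic method on every
problem~\cite{KP18}. A gain in order must therefore involve stronger tests.

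The classical hard problems have equal weights, and they are solved at once by counting how
many items fit. Martello and Toth~\cite{MT} used such cardinality constraints in knapsack
algorithms. Kolpakov, Posypkin and Sin~\cite{KPS} found the exact worst case of an algorithm
with dominance and cardinality filtering. It is asymptotically half of the classical value, so
its order is still $2^n/\sqrt n$. Exponential lower bounds for other strengthened methods were
proved by Chv\'atal~\cite{Chvatal} and, for lifted cover inequalities, by Gu, Nemhauser and
Savelsbergh~\cite{GNS} and by Hunsaker and Tovey~\cite{HT}.

We show that the cardinality test does lower the order of the worst case, provided that the
majoritarian rule is abandoned. Write $a_+=\max(a,0)$ and
\[
\Phi(n,t)=M(n,t)\,\frac{\sqrt n+(t-n/2)_+}{n^2}.
\]
For fixed $\varepsilon>0$ and $t\ge\varepsilon n$ our algorithm takes $O(\Phi(n,t))$ steps.
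No branching rule has a better worst-case order, even with all cuts whose coefficients are
$0,\pm1$ (Theorem~\ref{t:main}). The worst case over all $t$ is $\Theta(2^n/n^{3/2})$, and the
exponent $3/2$ persists exactly as long as the integer coefficients of the cuts are bounded by
$n^{o(1)}$ (Corollary~\ref{c:iff}).

\section{Preliminaries}

Let $N=\{1,\dots,n\}$, let $|x|$ be the number of ones in a binary tuple $x$, and let $f^*$ be
the optimal value of~(\ref{eq:ssum}). A {\em subproblem} is obtained by fixing the variables
outside a set $F\subseteq N$ of {\em free} indices. Its {\em residual capacity} is $C$ minus the
total weight of the variables fixed to~$1$. A {\em decomposition tree} is a binary tree of
subproblems with root~(\ref{eq:ssum}), in which the children of a node are obtained by setting
one of its free variables to $0$ and to~$1$. The variable may be chosen separately at each node.

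Let $K$ be a positive integer. A {\em $K$-cut} of a subproblem is an inequality
$\sum_{i\in F}a_ix_i\le b$, with integers $|a_i|\le K$, that holds for all feasible solutions of
the subproblem. The bounds $0\le x_i\le1$, the upper bound on the cardinality, and all cover and
extended cover inequalities are $1$-cuts. The {\em $K$-bound} of a subproblem is the maximum of
$w\cdot x$ over the real points that have the prescribed fixed values and satisfy
$w\cdot x\le C$ and all $K$-cuts. It is $-\infty$ if there are no feasible solutions.
A subproblem is {\em $K$-closed} if its $K$-bound is at most $f^*$.

A $K$-cut remains a $K$-cut when values are substituted for some variables. This gives the
following statement.

\begin{utv}
\label{p:her}
Fixing further variables in a $K$-closed subproblem gives a $K$-closed subproblem.
\end{utv}

For a problem $P$ let $S_K(P)$ be the least number of nodes in a decomposition tree whose leaves
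are all $K$-closed. This is a lower bound for every algorithm that discards subproblems by
linear relaxations with $K$-cuts, even if it knows $f^*$ in advance. Let $S_K(n)$ be the maximum
of $S_K(P)$ over the problems with $n$ variables, and let $S_K(n,t)$ be the maximum over those
with the given parameter $t$. (If all items fit together, $t$ is undefined and the problem is
trivial.)

In asymptotic statements $n$ is sufficiently large. The implied constants may depend on
parameters declared to be fixed, but not on $t$, $w$ or $C$.

\section{The Branch-and-Bound algorithm}
\label{s:alg}

As in~\cite{KP15}, a subproblem satisfies the {\em C0-condition} if its residual capacity $c$ is
negative. If $c\ge0$, let $k$ be the largest number of free items that fit together into~$c$.
The subproblem satisfies the {\em cardinality condition} if its $k$ heaviest free items fit
into~$c$. This includes the C1-condition of~\cite{KP15}, under which all free items fit.

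\begin{utv}
\label{p:card}
If a subproblem satisfies the cardinality condition, then taking its $k$ heaviest free items
solves it, and it is $1$-closed.
\end{utv}
{\bf Proof.} The inequality $\sum_{i\in F}x_i\le k$ is a $1$-cut. Under this cut and
$0\le x_i\le 1$, the objective is maximized by the $k$ heaviest free items, and they give a
feasible solution. $\Box$

Our branching order leaves for the end a group of items with close weights. Assume
$w_1\ge\dots\ge w_n$ and $n\ge12$, and put $h=\lfloor n/6\rfloor$. Call the $h$ indices
$2h+1,\dots,3h$ {\em starting points}. For a starting point $p$ and $2\le j\le h$ put
\[
\delta_j(p)=w_p-w_{p+j-1}.
\]
We call $p$ {\em good} if, for every $j=2,\dots,h$, at least $h/j^2$ starting points $p'$ satisfy
$\delta_j(p')\ge\delta_j(p)$.

\begin{utv}
A good starting point exists.
\end{utv}
{\bf Proof.} Fewer than $h/j^2$ starting points violate the requirement for a given $j$. To see
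this, apply the definition to the violating point with the least value of $\delta_j$. Since
$\sum_{j\ge2}j^{-2}<1$, some starting point violates no requirement. $\Box$

The {\em window} Branch-and-Bound (WBnB) algorithm works as follows.

{\bf Step 1.} Find a good starting point $p$ and put $F_j=\{p,\dots,p+j-1\}$.

{\bf Step 2.} Order the variables: first those outside $F_h$, in any order, and then
$x_{p+h-1},x_{p+h-2},\dots,x_p$.

{\bf Step 3.} Process subproblems, beginning with~(\ref{eq:ssum}). Discard a subproblem that
satisfies the C0-condition. Solve a subproblem that satisfies the cardinality condition by
Proposition~\ref{p:card}. Split any other subproblem along its first free variable.

{\bf Step 4.} Return the best solution found.

The order does not depend on $C$ and can be found by sorting in $O(n^2\log n)$ arithmetic
operations. All leaves of the WBnB tree are $1$-closed, so it has at least $S_1(P)$ nodes.

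\section{Basic properties of subset sums}

\subsection{Standard estimates}

Intervals are half-open unless stated otherwise. We write $\Pr_\pi$ for the distribution on
binary tuples whose components are independent and equal to $1$ with probability $\pi$.
A set $Y$ of tuples {\em shatters} a set of indices if every binary pattern on these indices
occurs in $Y$. We use the Chebyshev and Chernoff inequalities and the following facts.

\begin{itemize}
\item[(E1)] (Erd\H os~\cite{Erdos}.) If $m$ numbers are all at least $\ell>0$, then the sum of
a uniformly random subset of them lies in a given interval of length $\ell$ with probability at
most $2^{-m}\binom{m}{\lfloor m/2\rfloor}\le m^{-1/2}$.

\item[(E2)] Let $s\ge1$ be an integer and $\pi=\min(s/m,1/2)$. If every tuple in
$Z\subseteq\{0,1\}^m$ has at most $s$ ones, then $|Z|=O(\sqrt m\,M(m,s))\Pr_\pi(Z)$.
Indeed, each such tuple has probability at least $\pi^s(1-\pi)^{m-s}$, which is
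$\Omega(1/(\sqrt m\,M(m,s)))$ by Stirling's formula.

\item[(E3)] An integer random variable with variance at most $v^2$, where $v\ge1$, takes some
value with probability $\Omega(1/v)$. This follows from Chebyshev's inequality.

\item[(E4)] (Sauer~\cite{Sauer}, Shelah~\cite{Shelah}.) If $Y\subseteq\{0,1\}^j$ shatters no set
of more than $v$ indices, then $|Y|\le\sum_{i\le v}\binom ji$.
\end{itemize}

\subsection{Sums in short intervals}

In this subsection $0<\varepsilon\le1/3$ is fixed, $t\ge\varepsilon n$, and the notation is that
of Section~\ref{s:alg}. Call $\{2h+1,\dots,4h\}$ the {\em core}. It contains all starting points
and all the sets $F_j$. Put
\[
\sigma=w_{2h}-w_{4h+1},\qquad \eta=1-w_{5h}/w_{h+1}.
\]
Weights in the core differ by at most $\sigma$, and $\sigma\le\eta w_{h+1}$.

Let $2\le j\le h$. A binary tuple $z$ indexed by $N\setminus F_j$ is {\em feasible} if
$w\cdot z\le C$. It is {\em almost feasible} if it becomes feasible when at most one component in
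the core is changed to~$0$. All estimates below are uniform in $j$.

\begin{lem}
\label{l:prob}
If $\sigma>0$ and $\varepsilon/2\le\pi\le1/2$, then for every interval $I$ of length $\sigma$
\[
\Pr\nolimits_\pi(w\cdot z\in I)=O\bigl(n^{-1/2}(n^{-1/2}+\eta)\bigr).
\]
\end{lem}
{\bf Proof.} Put $V=\sum_{i\le h}w_iz_i$ and $\Lambda=\sqrt n\,\eta w_{h+1}\ge\sigma$. Generate each
$z_i$, $i\le h$, as a fair bit with probability $2\pi$ and as $0$ otherwise. Except with
probability $e^{-\Omega(n)}$ there are at least $\pi h$ fair bits. An interval of length
$\Lambda$ is covered by $\lceil\sqrt n\,\eta\rceil$ intervals of length $w_{h+1}$. So by (E1)
\begin{equation}
\label{eq:V}
\Pr(V\in J)=O(n^{-1/2}+\eta)\quad\mbox{for every interval $J$ of length }\Lambda .
\end{equation}

Consider the pairs $(i,i+3h)$ with $h<i\le2h$. The difference $\Delta_i=w_i-w_{i+3h}$ lies in
$[\sigma,\eta w_{h+1}]$. Call a pair {\em mixed} if its two components differ. Except with
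probability $e^{-\Omega(n)}$ there are at least $\pi(1-\pi)h$ mixed pairs. Condition on such a set
of mixed pairs and on all components outside these pairs and outside $\{1,\dots,h\}$. Then
$w\cdot z$ equals $U+V$ plus a constant. Here $U$ is the sum of $\pm\Delta_i/2$ over the mixed
pairs, with independent fair signs, and $U$ is independent of $V$.

Divide the mixed pairs into two nearly equal groups and write $U=U_1+U_2$ accordingly. Each of
$U_1,U_2$ has mean $0$ and variance at most $\Lambda^2$. By (E1), each lies in any given interval of
length $\sigma$ with probability $O(n^{-1/2})$. Let $I'$ be an interval of length $\sigma$ with left
end in $[k\Lambda,(k+1)\Lambda)$, where $k\in\mathbb Z$. We claim that
\begin{equation}
\label{eq:U}
\Pr(U\in I')=O\bigl(n^{-1/2}/(1+k^2)\bigr).
\end{equation}
For $|k|\le2$ this is (E1). For $|k|\ge3$ the event implies $|U|\ge|k|\Lambda/3$, so one of
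$U_1,U_2$ has absolute value at least $|k|\Lambda/6$. Applying Chebyshev's inequality to that
summand and (E1) to the other gives~(\ref{eq:U}).

Given $V$, the event $w\cdot z\in I$ has the form $U\in I'$. By~(\ref{eq:V}), each value of $k$
arises with probability $O(n^{-1/2}+\eta)$. Summing~(\ref{eq:U}) over $k$ proves the
lemma. $\Box$

The estimate of Lemma~\ref{l:prob} is weak when $\eta$ is large. In that case, however, almost all
feasible tuples have far fewer than $t$ ones, and the next lemma uses this to make up the loss.

\begin{lem}
\label{l:count}
Let $\sigma>0$, and let $D_j$ be the largest number of almost feasible tuples whose sums lie in one
interval of length $\sigma$. Then $D_j=O\bigl(j(1-\varepsilon)^j\,n\,\Phi(n,t)\bigr)$.
\end{lem}
{\bf Proof.} Put $m=n-j$, $g=\lfloor\varepsilon h/2\rfloor$ and $k=\lfloor g\eta\rfloor\le g$. Call $z$
{\em typical} if it has at least $g$ ones in positions $1,\dots,h$ and at least $2g$ zeros in
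positions $5h+1,\dots,6h$. An almost feasible tuple has at most $t$ ones. By (E2) with $s=t$ and
Chernoff's inequality, at most $e^{-\Omega(n)}M(m,t)$ almost feasible tuples are not typical.

Let $z$ be typical and almost feasible. Make it feasible by removing at most one core item. Then
remove $g$ items from positions $1,\dots,h$ and insert $g+k$ items in positions $5h+1,\dots,6h$.
The result is feasible, because
\[
(g+k)w_{5h}\le g(1+\eta)(1-\eta)w_{h+1}\le gw_{h+1}.
\]
It has at most $t-1$ ones, so $|z|\le t-k$. Note that $t-k\ge\varepsilon n/2$ and
$\eta=O((k+1)/n)$. By (E2) with $s=t-k$ and Lemma~\ref{l:prob}, the number of such tuples with sums
in one interval of length $\sigma$ is
\[
O\bigl(M(m,t-k)(\sqrt n+k)/n\bigr).
\]
The function $M(m,i)$ is non-decreasing in $i$. Using (E2) for the terms with $i\le m/2$, we get
\[
kM(m,t-k)\le\sum_{i=0}^tM(m,i)=O\bigl((\sqrt n+(t-m/2)_+)M(m,t)\bigr).
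\]
Hence $D_j=O\bigl(M(m,t)(\sqrt n+(t-n/2)_++j)/n\bigr)$. Finally,
$s=\min(t,\lfloor m/2\rfloor)$ is at least $\varepsilon n$, so
\begin{equation}
\label{eq:decay}
M(n-j,t)=\binom ns\prod_{i=0}^{j-1}\frac{n-s-i}{n-i}\le(1-\varepsilon)^jM(n,t).
\end{equation}
The lemma follows. $\Box$

A further factor $n$ is gained on shorter intervals. The argument adapts the idea of S\'ark\"ozy
and Szemer\'edi~\cite{SS} for subset sums of distinct numbers.

\begin{lem}
\label{l:short}
Let $\delta=\delta_j(p)>0$, where $p$ is good. The number of feasible tuples whose sums lie in one
interval of length $\delta$ is $O\bigl(j^4(1-\varepsilon)^j\Phi(n,t)\bigr)$.
\end{lem}
{\bf Proof.} Let $Z$ be the set of these tuples. Since $\delta\le\sigma$, we have $|Z|\le D_j$.

At least $h/j^2$ starting points $p'$ have $\delta_j(p')\ge\delta$, and at least $h/j^3$ of them are
congruent modulo $j$. If $p'<p''$ are two of the latter, then
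$w_{p'}-w_{p''}\ge\delta_j(p')\ge\delta$. At most one of them belongs to $F_j$. Let $A$ consist of
the others, so that $|A|+1\ge h/j^3$.

Map each pair $(z,i)\in Z\times A$ with $z_i=0$ to the tuple obtained by setting $z_i=1$. If $(z,i)$
and $(z',i')$ have the same image, then $|w_i-w_{i'}|=|w\cdot z-w\cdot z'|<\delta$. So $i=i'$ and
$z=z'$. The images are almost feasible, and their sums lie in an interval of length
$\delta+\sigma\le2\sigma$. Thus there are at most $2D_j$ such pairs. Setting $z_i=0$ gives the same
bound for the pairs with $z_i=1$. Therefore $(|A|+1)|Z|\le5D_j$, and Lemma~\ref{l:count}
completes the proof. $\Box$

\subsection{Optimal solutions in closed subproblems}

Let $u_1,\dots,u_n$ be positive integers, not necessarily sorted, and let $T$ be one of their subset
sums. Denote by $P(u,T)$ the problem~(\ref{eq:ssum}) with $w=2u$ and $C=2T+1$. Its feasible
solutions are given by $u\cdot x\le T$, and its set of optimal solutions is
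\[
X=\{x\in\{0,1\}^n: u\cdot x=T\}.
\]
Consider a $K$-closed subproblem that contains a non-empty set $Y$ of tuples from $X$. Let $G$ be
the set of indices at which the tuples of $Y$ do not all agree. Fix the variables outside $G$ at
their common values. The resulting subproblem $P_Y$ is $K$-closed by Proposition~\ref{p:her}.

\begin{lem}
\label{l:cone}
The vector $(u_i)_{i\in G}$ is a linear combination, with positive coefficients, of non-zero vectors
$a\in\{-K,\dots,K\}^G$ such that every $y\in Y$ maximizes $a\cdot x$ over the feasible solutions
of $P_Y$.
\end{lem}
{\bf Proof.} Let $b(a)$ be the maximum of $a\cdot x$ over the feasible solutions of $P_Y$. The
$K$-cuts $a\cdot x\le b(a)$ define a polytope $R$ containing $Y$. If some point of $R$ had
$u\cdot x>T$, then by convexity some point of $R$ would have $T<u\cdot x\le T+1/2$, and $P_Y$ would
not be $K$-closed. So every $y\in Y$ maximizes $u\cdot x$ over $R$. An optimal dual solution of this
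linear program gives the required combination. By complementary slackness, $a\cdot y=b(a)$ for
every vector $a$ used and every $y\in Y$. $\Box$

{\bf Remark.} The parity of the weights is not essential. Take integers $e_i\ge0$ and put
$w_i=Du_i+e_i$ and $C=DT+\sum_ie_i+1$. For large integers $D$ the feasible solutions and the cuts are
unchanged, and $f^*<C$. If $R$ has a point with $u\cdot x>T$, then for large $D$ it has a point with
$w\cdot x=C$. There are finitely many subproblems, so for large $D$ Lemma~\ref{l:cone} holds with the
same set $X$, even if $K$-bounds are rounded down to integers. All our lower bounds therefore hold
for these problems too. With $e_i=2^i$ all their subset sums are distinct.

\begin{lem}
\label{l:two}
Let $K=1$. Suppose that the numbers $u_i$, $i\in G$, are distinct and that the largest is less than
twice the smallest. Then $|Y|\le2$.
\end{lem}
{\bf Proof.} Assume $|Y|\ge2$ and regard solutions of $P_Y$ as subsets of $G$. Each $i\in G$ belongs
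to some $y\in Y$, and $y\setminus\{i\}$ is feasible. So the vectors of Lemma~\ref{l:cone} are
non-negative. They are thus the indicator vectors of non-empty sets $G\setminus B$, where $B$ runs
over some family $\cal B$. For each $B\in\cal B$, every $y\in Y$ maximizes $|y\setminus B|$ among the
feasible sets. We note three properties.

(i) If $u_i<u_k$, then some $B\in\cal B$ contains $i$ but not $k$. This follows from the
representation of $u$.

(ii) $|y\cap B|\le1$ for all $y\in Y$ and $B\in\cal B$. Indeed, some member of $Y$ misses an element
of $G\setminus B$. Since $|y\setminus B|$ is constant on $Y$, every member does. If $|y\cap B|\ge2$,
we could replace two elements of $y\cap B$ by such an element. This would keep $y$ feasible and
increase $|y\setminus B|$.

(iii) If $k\in y\cap B$ and $i\in G\setminus(y\cup B)$, then $u_k<u_i$. Otherwise we could replace
$k$ by $i$.

Suppose that $|y|<|y'|$ for some $y,y'\in Y$. Then $|y\cap B|<|y'\cap B|\le1$ for all $B\in\cal B$,
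so $y$ meets no $B$. By (i), $|y|\le1$, and then $y$ is lighter than $y'$, a contradiction. Thus all
members of $Y$ have the same size, and $|y\cap B|$ does not depend on $y$. By (ii) it equals $1$ for
every non-empty $B\in\cal B$.

Let $i_1$, $i_2$ and $i^*$ be the lightest, the second lightest and the heaviest elements of $G$.
Applying (iii) with $i=i_1$ and some $y\not\ni i_1$, we see that every non-empty $B$ contains $i_1$.
By (i), every element other than $i^*$ lies in some $B$. By (ii), a member of $Y$ containing $i_1$
is then a subset of $\{i_1,i^*\}$. Hence all members of $Y$ have size at most two.

By (i), some $B$ contains $i_1$ but not $i_2$. By (iii), every $y\in Y$ that misses $i_2$ contains
$i_1$. A set of size at most two and of given weight is determined by one of its elements.
Therefore $|Y|\le2$. $\Box$

\begin{lem}
\label{l:vc}
Suppose that every $m$ of the numbers $u_i$, $i\in G$, have more than $mK+1$ distinct subset sums.
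Then $Y$ shatters no set of $2m$ indices.
\end{lem}
{\bf Proof.} Suppose that $Y$ shatters the union of disjoint $m$-element sets $G_1$ and $G_2$. Both
lie in $G$. Let $\mu_s$ be the least positive value of $u\cdot e$ over the vectors $e$ with entries
$0,\pm1$ supported on $G_s$. We may assume $\mu_1\le\mu_2$. Let $e$ attain $\mu_1$. Since
$u\cdot e>0$, some vector $a$ of Lemma~\ref{l:cone} has $a\cdot e>0$.

Let $e'$ have entries $0,\pm1$, be supported on $G_2$, and satisfy $u\cdot e'>0$. By shattering, there
is $y\in Y$ for which $y+e-e'$ is a binary tuple. This tuple is feasible, because
$u\cdot e\le u\cdot e'$. Hence $a\cdot e'\ge a\cdot e>0$. Thus subsets of $G_2$ with different
$u$-sums have different $a$-sums. But the $a$-sums take at most $mK+1$ values, a
contradiction. $\Box$

\begin{sled}
\label{c:vc}
If the numbers $u_i$, $i\in G$, are distinct, then $Y$ shatters no set of $4K$ indices.
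\end{sled}
{\bf Proof.} Any $m$ distinct positive numbers have at least $m(m+1)/2+1$ subset sums. Indeed,
adjoining the largest number creates $m$ sums exceeding the previous total: the new total, and the
new total minus any one of the other numbers. Apply Lemma~\ref{l:vc} with $m=2K$. $\Box$

\begin{lem}
\label{l:holder}
Let $|X|=\rho2^n$. Suppose that in every $K$-closed subproblem of $P=P(u,T)$ the tuples from $X$
shatter no set of more than $v$ indices. Then for all $0<\alpha<1$
\[
S_K(P)\ge2^n\bigl(\rho\,(\alpha/2)^v\bigr)^{1/(1-\alpha)}.
\]
\end{lem}
{\bf Proof.} Put $\theta=2^\alpha-1$, so that $\alpha/2\le\theta\le1$. By (E4), a $K$-closed leaf with
$j$ free variables contains at most
$\sum_{i\le v}\binom ji\le\theta^{-v}(1+\theta)^j\le(2/\alpha)^v2^{\alpha j}$ tuples from $X$. If the
tree has $L$ leaves, the numbers $2^j$ for these leaves sum to $2^n$. By concavity of
$x\mapsto x^\alpha$ we obtain $\rho2^n\le(2/\alpha)^vL^{1-\alpha}2^{\alpha n}$, which gives the stated
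bound for $L$. $\Box$

\section{The complexity bounds}

\subsection{Cuts with coefficients $0,\pm1$}

\begin{teor}
\label{t:main}
Fix $\varepsilon>0$ and let $\varepsilon n\le t\le n$. The WBnB algorithm solves every problem with
parameters $n$ and $t$ in $O(\Phi(n,t))$ steps, and
\[
S_1(n,t)=\Theta(\Phi(n,t)).
\]
\end{teor}
{\bf Proof.} {\em Upper bound.} We may assume $\varepsilon\le1/3$. It suffices to count the
subproblems that are split. Each of them has fewer than $t$ variables fixed to~$1$. By (E2)
and~(\ref{eq:decay}), the number of those with more than $h$ free variables is at most
\[
n\sum_{i\le t}\binom{n-h}{i}=O\bigl(n^{3/2}(1-\varepsilon)^hM(n,t)\bigr)=O(\Phi(n,t)).
\]

Now consider a split subproblem with $j\le h$ free variables. Its free set is $F_j$, and it is
determined by the feasible tuple $z$ of its fixed values. Let $L_k$ and $H_k$ be the total weights of
the $k$ lightest and the $k$ heaviest items of $F_j$. Since the cardinality condition fails,
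\[
L_k\le C-w\cdot z<H_k\quad\mbox{for some }k\in\{1,\dots,j-1\}.
\]
In particular $j\ge2$ and $\delta=\delta_j(p)>0$. As $H_k-L_k\le k\delta$, the possible values of
$w\cdot z$ are covered by at most $j^2$ intervals of length $\delta$. By Lemma~\ref{l:short} there are
$O(j^6(1-\varepsilon)^j\Phi(n,t))$ such subproblems. The sum over $j$ is $O(\Phi(n,t))$.

{\em Lower bound for $t\le n/2+\sqrt n$.} Let $u_i=n^2+i$ and $s=t-1$. The sum of a uniformly random
$s$-element subset of these numbers has variance at most $sn^2$. By (E3), some value $T$ is the sum of
$\Omega(\binom ns n^{-3/2})$ such subsets. Every $t$ of the numbers have sum greater than
$tn^2\ge T$, so $P(u,T)$ has parameter $t$. By Lemma~\ref{l:two}, a $1$-closed leaf contains at most
two optimal solutions. In the present range $\binom ns=\Omega(M(n,t))$ and
$\Phi(n,t)=O(M(n,t)n^{-3/2})$. Hence there are $\Omega(\Phi(n,t))$ leaves.

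{\em Lower bound for $d=t-n/2>\sqrt n$.} Put $b=\lceil n^2/d\rceil\ge2n$ and $u_i=b+i$ for $i<n$. By
(E3), some value $T_0$ is the sum of
\[
\Omega\bigl(2^n/(b\sqrt n)\bigr)=\Omega(2^nd\,n^{-5/2})=\Omega(\Phi(n,t))
\]
subsets of these $n-1$ numbers. Passing to complements if necessary, we may assume
$T_0\le nb/2+n^2/4$. Put $T=u_1+\dots+u_{t-1}$ and $u_n=T-T_0$. Then
\[
u_n\ge(d-1)b-n^2/4\ge(3d/4-1)b\ge2b.
\]
So $T$ is the sum of the $t-1$ smallest numbers, and $P(u,T)$ has parameter $t$. It has
$\Omega(\Phi(n,t))$ optimal solutions with $x_n=1$. By Proposition~\ref{p:her} and Lemma~\ref{l:two},
a $1$-closed leaf contains at most two of them. $\Box$

\begin{sled}
\label{c:all}
Both $S_1(n)$ and the worst-case number of steps of the WBnB algorithm on $n$ variables are
$\Theta(2^n/n^{3/2})$.
\end{sled}
{\bf Proof.} The maximum of $\Phi(n,t)$ over $t$ is $\Theta(2^n/n^{3/2})$, and
Theorem~\ref{t:main} covers $t\ge n/3$. For $t<n/3$ the algorithm splits at most
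$n\sum_{i<n/3}\binom ni=2^{n-\Omega(n)}$ subproblems. $\Box$

\subsection{Cuts with larger coefficients}

\begin{teor}
\label{t:lower}
(a) For every fixed $K$,
\[
S_K(n)=\Omega\bigl(2^n\,n^{-3/2}(\log n)^{-(4K-1)}\bigr).
\]
(b) For every $\varepsilon>0$ there are $c,A>0$ such that
$S_K(n)\ge c\,2^n\,n^{-3/2-\varepsilon}K^{-A}$ for all $n$ and $K$.
\end{teor}
{\bf Proof.} (a) Let $u_i=i$. By (E3) we can choose $T$ with $\rho=\Omega(n^{-3/2})$. By
Corollary~\ref{c:vc} we can apply Lemma~\ref{l:holder} with $v=4K-1$ and $\alpha=1/\log_2n$. Since
$\rho(\alpha/2)^v\ge n^{-O(1)}$, raising this quantity to the power $1/(1-\alpha)$ loses only a
constant factor.

(b) Let $q\ge2$ be an integer depending only on $\varepsilon$, and put
\[
r=\lceil2\log_2(qK)\rceil,\qquad m=qr,\qquad b=\lfloor3^rn^{q/(q-1)}\rfloor+1.
\]
Since $2^{r/2}\ge qK$ and $2^{r/2+1}>r+1$, we have $2^{r+1}>mK+1$.

Choose $u_1,\dots,u_n$ independently and uniformly from $\{1,\dots,b\}$. Suppose that some $m$ of them
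have fewer than $2^{r+1}$ distinct subset sums. Take among them a maximal subcollection whose subset
sums are all distinct. It has at most $r$ members, and each of the other numbers is a combination of
its members with coefficients $0,\pm1$. So there are $m$ different indices such that the numbers at
$m-r$ of them are such combinations of the numbers at the remaining $r$. This has probability at most
$n^m(3^r/b)^{m-r}<1$. We can therefore fix $u$ so that the hypothesis of Lemma~\ref{l:vc} always holds.

By (E3) choose $T$ with $\rho=\Omega(1/(b\sqrt n))$. Lemma~\ref{l:holder} with $v=2m$ and $\alpha=1/q$
gives, for an absolute constant $c'>0$,
\[
S_K(n)\ge2^n\Bigl(c'\,\bigl(3(2q)^{2q}\bigr)^{-r}\,n^{-1/2-q/(q-1)}\Bigr)^{q/(q-1)}.
\]
For large $q$ the exponent of $n$ is at least $-3/2-\varepsilon$. Since $2^r\le2(qK)^2$, the remaining
factor is at least $cK^{-A}$, where $c$ and $A$ depend only on $q$. $\Box$

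A loss by a power of $K$ in part (b) cannot be avoided. To show this we use the inverse
Littlewood--Offord theorem of Nguyen and Vu~\cite[Corollary~2.10]{NV}. In dimension one, with
$n'=n/2$ and after rescaling, it gives the following.

\begin{itemize}
\item[(E5)] For every $B>0$ there is a positive integer $r_0$ with the following property for all
large $n$. Let $\beta>0$ and $\rho\ge n^{-B}$, and suppose that at least $\rho2^n$ binary tuples $x$ have
$w\cdot x$ in one closed interval of length $\beta$. Then there are $r\le r_0$, a vector
$g\in\mathbb R^r$ and a box $Q\subset\mathbb Z^r$ with $|Q|\le\max(1,r_0/(\rho\sqrt n))$ such that, for
at least $n/2$ indices $i$, some $k_i\in Q$ satisfies $|w_i-k_i\cdot g|\le\beta$.
\end{itemize}

\begin{teor}
\label{t:upper}
For every $\gamma>0$ there is $A$ such that, for all large $n$ and all $K\le n^\gamma$,
\[
S_K(n)\le\frac{2^n(\log n)^A}{K\,n^{3/2}}.
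\]
\end{teor}
{\bf Proof.} Take $r_0$ from (E5) with $B=\gamma+3/2$, and put
\[
j=\lceil\log_2(Kn^{3/2})\rceil,\qquad V=\frac{K}{(r_0+1)!\,j^{r_0}},\qquad
\rho=\frac{2^{r_0+2}r_0\,j}{Vn^{3/2}}\ge n^{-B}.
\]
Note that $j=\Theta(\log n)$. If $V<1$, the claim follows from Corollary~\ref{c:all}. So let $V\ge1$.

Call an integer matrix with $j$ rows and at most $r_0+1$ columns {\em small} if its columns are bounded
in absolute value by positive integers $\ell_0,\ell_1,\dots$ whose product is at most $V$. There are
finitely many small matrices. Choose a $j$-element set $F\subseteq N$, a small matrix $E$ with rows
indexed by $F$, and a vector $v$ in its column space so that
\[
\beta=\max_{i\in F}|w_i-v_i|
\]
is as small as possible.

{\em Claim 1. If $\beta>0$, every closed interval of length $\beta/2$ contains the sums of fewer than
$\rho2^n$ tuples.} Otherwise apply (E5) with $\beta/2$. Enlarge the sides of $Q$ to powers of two, which
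multiplies its size by at most $2^{r_0}$. Then halve the box $\lfloor\log_2(n/(2j))\rfloor$ times, or
until it is a single point. Each time keep a half that contains at least half of the remaining $k_i$,
counted with multiplicity. The final box contains $k_i$ for at least $j$ indices, and its size is at most
\[
\max\Bigl(1,\;2^{r_0}\,\frac{r_0}{\rho\sqrt n}\,\frac{4j}{n}\Bigr)=V.
\]
Let $k_0$ be a corner of this box. The rows $(1,k_i-k_0)$ for $j$ of these indices form a small matrix.
Its column space contains a vector within $\beta/2$ of the corresponding weights. This contradicts the
choice of $\beta$.

{\em Claim 2. The vector $v$ is a non-negative combination of vectors $a\in\{-K,\dots,K\}^F$ such that
$a\cdot e\le0$ whenever $e\in\{0,\pm1\}^F$ and $v\cdot e\le0$.} We may assume $v\ne0$ and, after deleting
columns, that $E$ has $r+1$ linearly independent columns. Consider the cone of all
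$\xi\in\mathbb R^{r+1}$ such that $e\cdot E\xi\le0$ for every $e$ as in the claim. Its image under $E$
contains $v$. The cone is pointed, since each unit vector or its negative is among these $e$.

Each extreme ray of the cone is determined by $r$ independent constraint rows, so it is generated by the
vector $\xi$ of their signed $r\times r$ minors (by $\pm1$ if $r=0$). The entries of these rows in column
$s$ are at most $j\ell_s$ in absolute value. Hence $|\xi_s|\le r!\,j^r\prod_{s'\ne s}\ell_{s'}$. The integer
vector $a=E\xi$ thus has entries of absolute value at most $(r+1)!\,j^rV\le K$. This proves Claim~2.

Now branch on all variables outside $F$, and then split every subproblem that is not $K$-closed.
Consider a subproblem split in the second stage. Let $y$ be its feasible solution that maximizes
$\sum_{i\in F}v_iy_i$. For every vector $a$ of Claim~2, the inequality $\sum_{i\in F}a_i(x_i-y_i)\le0$ is a
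$K$-cut of this subproblem. These cuts imply $\sum_{i\in F}v_i(x_i-y_i)\le0$, so the $K$-bound is at most
$w\cdot y+j\beta$. Since the subproblem is not $K$-closed, $\beta>0$ and
\[
f^*-j\beta<w\cdot y\le f^*.
\]
By Claim~1 there are at most $2j\rho2^n$ such tuples $y$, and each lies in at most $j+1$ subproblems of the
second stage. The total number of split subproblems is therefore at most
\[
2^{n-j}+2j(j+1)\rho2^n=O\bigl(j^{r_0+3}\,2^n/(Kn^{3/2})\bigr).\quad\Box
\]

\begin{sled}
\label{c:iff}
For $K=K(n)$, we have $S_K(n)=2^n/n^{3/2+o(1)}$ if and only if $K=n^{o(1)}$.
\end{sled}
{\bf Proof.} The quantity $S_K(n)$ is non-increasing in $K$. If $K=n^{o(1)}$, use Corollary~\ref{c:all} and
Theorem~\ref{t:lower}(b). Otherwise $K\ge n^\gamma$ for some $\gamma>0$ and infinitely many $n$. For these $n$
apply Theorem~\ref{t:upper} with $\lfloor n^\gamma\rfloor$ in place of $K$. $\Box$

\subsection{The majoritarian rule}

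\begin{teor}
\label{t:maj}
Fix $K$. If every subproblem that is not $K$-closed is split along a heaviest free variable, then the
worst-case size of the tree is $\Theta(2^n/\sqrt n)$.
\end{teor}
{\bf Proof.} The leaves of the basic majoritarian algorithm satisfy the C0- or the C1-condition and so are
$K$-closed. The upper bound thus follows from~\cite{Grish,KP15}.

Choose a constant $J$ with $2^J/(J^2+1)>\sum_{i<4K}\binom Ji$. Some number $c$ is the sum of at least
$2^J/(J^2+1)$ subsets of $\{1,\dots,J\}$. Put
\[
u=(J+1,\dots,J+1,J,J-1,\dots,1),\quad k=\lfloor(n-J)/2\rfloor,\quad T=(J+1)k+c.
\]
Consider a subproblem of $P(u,T)$ with the first $n-J$ variables fixed, exactly $k$ of them to~$1$. By (E4),
its tuples from $X$ shatter a set of $4K$ indices. By Corollary~\ref{c:vc} it is not $K$-closed, and by
Proposition~\ref{p:her} neither are its ancestors. So all $\binom{n-J}{k}=\Omega(2^n/\sqrt n)$ such
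subproblems belong to the tree. $\Box$

\section{Comparison of bounds}

The bound of Kolpakov and Posypkin~\cite{KP15} equals $2\binom{n+1}{t}-1$ for $t\le\lfloor n/2\rfloor+1$, and
\[
2\left(\binom{n+1}{\lfloor n/2\rfloor+1}-\binom{t}{\lfloor n/2\rfloor+1}\right)+1
\]
for larger $t\le n$. In both cases it is $\Theta(M(n,t))$. By Theorem~\ref{t:main}, its ratio to the best
bound achievable with $1$-cuts is
\[
\Theta(n^{3/2})\ \mbox{ for }\varepsilon n\le t\le n/2+\sqrt n,\qquad
\Theta\Bigl(\frac{n^2}{t-n/2}\Bigr)\ \mbox{ for }t>n/2+\sqrt n.
\]
The cardinality test alone achieves this ratio. Adding all cover and extended cover inequalities changes the
worst case by at most a constant factor. The table lists the worst cases over all~$t$.

\begin{center}
{\renewcommand{\arraystretch}{1.4}\small
\begin{tabular}{|l|l|l|l|}
\hline
Additional tests & Branching & Worst case & Source\\
\hline
none & best & $\Theta(2^n/n^{1/2})$ & \cite{Finkel,Grish}\\
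dominance, cardinality & as in \cite{KPS} & $\Theta(2^n/n^{1/2})$ & \cite{KPS}\\
$K$-cuts, $K$ fixed & majoritarian & $\Theta(2^n/n^{1/2})$ & Theorem~\ref{t:maj}\\
cardinality & WBnB & $\Theta(2^n/n^{3/2})$ & Corollary~\ref{c:all}\\
$1$-cuts & best & $\Theta(2^n/n^{3/2})$ & Corollary~\ref{c:all}\\
$K$-cuts, $K=n^{o(1)}$ & best & $2^n/n^{3/2+o(1)}$ & Corollary~\ref{c:iff}\\
\hline
\end{tabular}}
\end{center}

Cover inequalities strengthened by sequential up-lifting have integer coefficients between $0$ and $n$. By
Theorem~\ref{t:lower}(b), the worst case with all of them is still $2^n/n^{O(1)}$. This is a statement about
specially chosen problems, whereas the exponential bound of~\cite{HT} holds for almost all problems in a random
family.

\section{Conclusion}

For $t\ge\varepsilon n$ we have found the order of the worst-case complexity of the Branch-and-Bound method for
the subset sum problem when all cuts with coefficients $0,\pm1$ are available. It is attained by a single
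cardinality test and a branching order computed in advance from the weights. The majoritarian rule, which is
optimal without cuts, has a worst case over all $t$ that is larger by a factor of order $n$.

Three questions remain open. Theorem~\ref{t:main} does not cover $t=o(n)$. For fixed $K\ge2$ our bounds on
$S_K(n)$ differ by a power of $\log n$. For $K=\lfloor n^\gamma\rfloor$ with fixed $\gamma>0$,
Theorems~\ref{t:lower} and~\ref{t:upper} place $2^n/S_K(n)$ between $n^{3/2+\gamma-o(1)}$ and $n^{O(1)}$, but do
not determine the exponent.

\end{document}
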